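# Decentralized Sporadic Federated Learning with Limited Independence: A Four-Wise Threshold for Linear Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized sporadic federated learning (`DSpodFL`), a random indicator decides whether a client computes a gradient in a given iteration. The existing analysis asks only that the indicators within an iteration be uncorrelated, but it treats each iteration as a fresh draw. We ask how much independence is needed over the whole run. Suppose that every $\ell$ of the indicators, across clients and iterations, are independent. For $m$ clients with smooth, Lipschitz, non-convex losses, we show that the worst-case number of iterations needed to reach gradient norm $\varepsilon\lesssim1/m$ is

$$\tilde\Theta\left(\frac{1+\big(m^{\lfloor\ell/4\rfloor+1}\,\varepsilon^{\lfloor\ell/4\rfloor}\big)^{1/\lfloor\ell/2\rfloor}}{m\,\varepsilon^4}\right).$$

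Pairwise independence therefore gives the usual SGD rate, but even three-wise independence can remove all speedup from additional clients. Four-wise independence restores linear speedup. The speedup is guaranteed after order $m^{3+4/\lfloor\ell/4\rfloor}$ iterations, and this exponent is sharp for every $\ell\ge4$. The lower bounds hold with exact gradients and perfect communication.

## 1 Introduction

In decentralized federated learning, $m$ clients train a common model through local gradient steps and exchanges with their neighbors. The `DSpodFL` framework of Zehtabi et al. (2025) makes both operations sporadic by attaching a random indicator to each. If the computation indicators are independent coins with a common bias, the method is an instance of decentralized SGD. On a well-connected network, its mean squared gradient over $K$ iterations is then $O(1/\sqrt{mK})$ once $K\gtrsim m^3$ (Koloskova et al., 2020). The gain in $m$ is called *linear speedup*, and the waiting period is the *transient time*.

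Client availability need not behave like independent coins, since devices share workloads, power sources and daily routines. Zehtabi et al. require only that the indicators of different clients be uncorrelated. Their proofs, however, separate the expectation of each indicator from the current models, so the past must carry no information about who computes next.

**Motivation and key challenges.** Independence from the entire past is much stronger than the absence of low-order correlations, and much harder to check. Without it, two difficulties arise. First, the current model records past participation, so a gradient step is no longer conditionally unbiased. Second, linear speedup relies on cancellation among the sampling errors of different clients, and the model may move to a region where those errors align. This leads to our question:

> *How many of the participation indicators must be jointly independent for `DSpodFL` to retain linear speedup, and how long does the speedup take to appear?*

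**Contributions.** We answer this question for every order of independence $\ell\ge2$.

- *Convergence without conditional unbiasedness.* We bound the error pathwise by the spectral norm of a matrix formed from the schedule. This gives a guarantee for every $\ell$-wise independent schedule, with heterogeneous and time-varying probabilities (Theorem 4.9).
- *Matching lower bounds.* We construct fixed losses and exactly $\ell$-wise independent schedules that match the resulting iteration complexity. The gap is a constant for $\ell\le3$ and $O(\ln^2(1/\varepsilon))$ for $\ell\ge4$ (Theorem 4.10).
- *The threshold and the transient time.* Linear speedup is guaranteed exactly when $\ell\ge4$. The exponent of the transient time improves only at multiples of four (Corollary 4.11):

| Order $\ell$ | 2–3 | 4–7 | 8–11 | 12–15 | $\ell\to\infty$ |
|---|---|---|---|---|---|
| Transient time | no speedup | $m^7$ | $m^5$ | $m^{13/3}$ | $m^3$ |

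## 2 Related Works

Table 1 compares assumptions on dependence across iterations. To our knowledge, the order of independence required for linear speedup has not been studied before.

| Work | Setting | Treatment of dependence across iterations |
|---|---|---|
| Koloskova et al. (2020); Zehtabi et al. (2025) | decentralized | fresh randomness in each iteration |
| Wang and Ji (2022) | server | regularized, ergodic, mixing or independent participation |
| Rodio et al. (2023); Sun et al. (2025) | server | Markov participation |
| Koloskova et al. (2024) | single machine | block variance conditional on the past |
| This paper | decentralized | $\ell$-wise independent computation indicators |

*Table 1: Models of temporal dependence.*

**Dependent participation.** Besides the works in Table 1, there are methods for periodic participation (Crawshaw and Liu, 2024), non-stationary availability (Xiang et al., 2026) and sporadic gradient tracking (Zehtabi et al., 2026).

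Two analyses are closest to ours. Wang and Ji (2022) study an amplified form of FedAvg and control participation through the variance of each client's count. That estimate treats clients separately and does not use cancellation among them. Koloskova et al. (2023, 2024) divide an SGD run into blocks of length about $1/(\alpha\beta)$, where $\alpha$ is the learning rate and $\beta$ the smoothness constant. We use their blocks, and our upper bound for $\ell\le3$ is a modest adaptation of these two arguments. The main new results are the upper bound for $\ell\ge4$ and the lower bounds.

**Limited independence.** Sharp independence thresholds are known for linear probing (Pagh et al., 2009; Pătraşcu and Thorup, 2010). Alon and Nussboim (2008) bound the eigenvalues of $\ell$-wise independent graphs by traces, and we apply that method to rectangular matrices. Our lower bound uses the correction of Alon et al. (2003), which turns almost $\ell$-wise independent laws into exact ones. It also borrows an idea from generalization lower bounds: an iterate can record random data that the loss later reads (Schliserman et al., 2024).

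## 3 Sporadic Learning with Limited Independence

### 3.1 `DSpodFL` with Dependent Indicators

Clients $i=1,\dots,m$ minimize $F=\frac1m\sum_iF_i$ through the update

$$\theta_i^{(k+1)}=\theta_i^{(k)}+\sum_jr_{ij}\hat v_{ij}^{(k)}\big(\theta_j^{(k)}-\theta_i^{(k)}\big)-\alpha v_i^{(k)}\big(\nabla F_i(\theta_i^{(k)})+\xi_i^{(k)}\big).\tag{1}$$

The matrix $(r_{ij})$ is symmetric and doubly stochastic, and $\xi_i^{(k)}$ is gradient noise. The indicators $\hat v_{ij}^{(k)}=\hat v_{ji}^{(k)}$ and $v_i^{(k)}$ switch links and computations on or off. We call the array $(v_i^{(k)})$ the *schedule*.

Let $\mathbf\Theta^{(k)}$ have the local models as rows, let $\bar\theta^{(k)}$ be their mean, and let $\mathbf P^{(k)}$ be the mixing matrix in (1). We measure performance by

$$\mathcal E_K=\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar\theta^{(k)})\|^2 .$$

### 3.2 Interpreting Limited Independence

Assign each client to one of two shifts at random, and toss one coin per iteration to choose the working shift. With independent fair signs $\mathsf a_i$ and $\mathsf t_k$, this schedule is

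$$v_i^{(k)}=(1+\mathsf a_i\mathsf t_k)/2.\tag{2}$$

Within any one iteration, the clients are fully independent. A product of distinct variables $\mathsf a_i\mathsf t_k$ has nonzero mean only if every index appears an even number of times, which takes at least four factors. So (2) is three-wise independent. Yet the first iteration reveals the shifts. We will show that a fixed loss can use this information to eliminate linear speedup.

### 3.3 Block Form of the Updates

Let $d_i^{(k)}=\mathbb Ev_i^{(k)}\in[d_{\min},d]$, with $d>0$. For $\alpha\le1/(4\beta)$, divide time into blocks of length $B=\lfloor1/(4\alpha\beta)\rfloor$, and set $\eta=\alpha dB$. For $0\le t\le B$, write

$$x_b=\bar\theta^{(bB)},\qquad D_{b,t}=\bar\theta^{(bB+t)}-x_b .$$

Below, sums over $k$ range over $bB\le k<bB+t$. Let $S_{b,t}\in\mathbb R^m$ have entries $\sum_k(v_i^{(k)}-d_i^{(k)})$, and let $\mathbf G_b$ have rows $\nabla F_i(x_b)$. Averaging (1) over clients gives

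$$D_{b,t}=-\alpha dt\,\nabla F(x_b)-Y_{b,t}-\Gamma_{b,t}-R_{b,t},\tag{3}$$

where

$$Y_{b,t}=\frac\alpha m\mathbf G_b^\top S_{b,t},\qquad\Gamma_{b,t}=\frac\alpha m\sum_{k,i}v_i^{(k)}\big[\nabla F_i(\bar\theta^{(k)})-\nabla F_i(x_b)\big],$$

$$R_{b,t}=\frac\alpha m\sum_{k,i}\Big\{(d_i^{(k)}-d)\nabla F_i(x_b)+v_i^{(k)}\big[\nabla F_i(\theta_i^{(k)})-\nabla F_i(\bar\theta^{(k)})\big]+v_i^{(k)}\xi_i^{(k)}\Big\}.$$

The sampling error $Y$ is the difficult term, because $\mathbf G_b$ and $S_{b,t}$ are dependent. For a sequence $(a_t)_{t\le B}$, we use the norm $\|a\|_B^2=\|a_B\|^2+\frac1B\sum_{t<B}\|a_t\|^2$.

## 4 Convergence Analysis

### 4.1 Definitions and Assumptions

Throughout, $m,\ell\ge2$. The positive constants $C,c$ depend only on $\ell$ and may change between occurrences.

**Assumption 4.1 (Losses).** Each $F_i$ is $\beta$-smooth and satisfies $\|\nabla F_i\|\le\delta$. All clients start from $\theta^{(0)}$, with $F(\theta^{(0)})-\inf F\le\Delta$.

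**Assumption 4.2 (Random variables).** Any $\ell$ of the indicators $v_i^{(k)}$ with distinct pairs $(i,k)$ are independent. The vectors $v_i^{(k)}\xi_i^{(k)}$ have second moment at most $\sigma^2$, and distinct ones have zero expected inner product.

**Assumption 4.3 (Mixing).** For some $\tilde\rho<1$ and all $k$,

$$\mathbb E\|\mathbf P^{(k)}\mathbf\Theta^{(k)}-\mathbf1\bar\theta^{(k)}\|_F^2\le\tilde\rho\,\mathbb E\|\mathbf\Theta^{(k)}-\mathbf1\bar\theta^{(k)}\|_F^2.$$

Assumption 4.3 holds for freshly drawn sporadic links whose spectral parameters stay below $\tilde\rho$ (Zehtabi et al., 2025, Definition 4.5). Assumption 4.1 is the case $\zeta=0$ of their condition $\|\nabla F_i\|\le\delta+\zeta\|\nabla F\|$. Some restriction on $\zeta$ is necessary under limited independence, as Appendix C shows.

**Definition 4.4 (Variance factor).** With $q=\lfloor\ell/2\rfloor$ and $p=\lfloor\ell/4\rfloor$, let

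$$\Lambda_\ell(m,N)=\frac1m\left[1+\Big(\frac{m^{p+1}}{N^p}\Big)^{1/q}\right],\qquad N\ge m.$$

This factor replaces the $1/m$ of independent sampling. It always lies in $[1/m,2]$, and it exceeds $1$ when $\ell\le3$.

### 4.2 Consensus Error and Average Model Error

We first bound the terms that do not depend on the order of independence. Assumptions 4.1–4.3 and $\alpha\le1/(4\beta)$ are in force through Section 4.4.

**Lemma 4.5 (Consensus error and noise).** (Proof in Appendix A.1.) For every block, $\beta^2\mathbb E\|R_b\|_B^2\le C\mathcal R$, where

$$\mathcal R=\frac{\alpha\beta\sigma^2}m+\frac{\alpha^2\beta^2(\delta+\sigma)^2}{(1-\tilde\rho)^2}+(d-d_{\min})^2\delta^2 .$$

**Lemma 4.6 (Average model error).** (Proof in Appendix A.2.) Let $V_b=\eta^2\|\nabla F(x_b)\|^2+\|D_b\|_B^2$. There is an absolute constant $C_0$ such that, on every sample path and for every $M$,

$$\sum_{b<M}V_b\le C_0\Big[\eta\Delta+\sum_{b<M}\big(\|Y_b\|_B^2+\|R_b\|_B^2\big)\Big].$$

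### 4.3 A Spectral Condition on the Schedule

For a window $\mathcal W$ of $N$ consecutive blocks, let $\lambda_{\mathcal W}$ be the largest eigenvalue of

$$\frac1{NB}\sum_{b\in\mathcal W}\Big(S_{b,B}S_{b,B}^\top+\frac1B\sum_{t<B}S_{b,t}S_{b,t}^\top\Big).\tag{4}$$

This number controls the sampling error at all fixed models simultaneously. The next lemma charges the remaining error to the movement of the model.

**Lemma 4.7 (Sampling error).** (Proof in Appendix A.3.) Let $\kappa=2\alpha^2NB\lambda_{\mathcal W}/m$. On every sample path and for every $\gamma>0$,

$$\sum_{b\in\mathcal W}\|Y_b\|_B^2\le\kappa\delta^2\Big(1+\frac{N\kappa\beta^2}\gamma\Big)+\gamma\sum_{b\in\mathcal W}\|x_{b+1}-x_b\|^2 .$$

**Proposition 4.8 (Spectral norm).** (Proof in Appendix A.4.) If $\ell\ge4$ and $N\ge m$, then

$$(\mathbb E\lambda_{\mathcal W}^2)^{1/2}\le Cm\Lambda_\ell(m,N).$$

### 4.4 Main Upper Bound and Discussion

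**Theorem 4.9 (Convergence under limited independence).** (Proof in Appendix A.5.) Let $\ell\ge4$, let $N$ be an integer with $m\le N\le\alpha\beta K$, and put $\Lambda=\Lambda_\ell(m,N)$. Then

$$\mathcal E_K\le C\left[\frac\Delta{\alpha dK}+\frac{\alpha\beta\delta^2\Lambda+(\alpha\beta\delta N\Lambda)^2+\mathcal R}{d^2}\right].$$

For $\ell\in\{2,3\}$ and $\alpha\beta K\ge1$, the bound holds with $\Lambda=1$ and without the term containing $N$.

**Discussion.** The window length $N$ appears only in the analysis. When gradients have size $\varepsilon$, the model moves about $\varepsilon/\beta$ per block, so the local gradients change little over about $\delta/\varepsilon$ blocks. This is the natural choice of $N$.

The only term that tuning cannot remove is $(1-d_{\min}/d)^2\delta^2$. It vanishes whenever the probabilities are equal. The corresponding term $(1-d_{\min})\delta^2$ in Theorem 4.12 of Zehtabi et al. (2025) vanishes only under full participation.

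### 4.5 Matching Lower Bound

Consider all instances, in any dimension, that satisfy Assumptions 4.1–4.3 with

$$\beta=\delta=\Delta=1,\qquad\sigma\le1,\qquad\tilde\rho\le\tfrac12,\qquad d_i^{(k)}=\tfrac12 .$$

The losses are fixed before the schedule is drawn. Let $\mathcal E_\ell^\star(m,K)$ be the infimum over $\alpha\in(0,1]$ of the supremum of $\mathcal E_K$ over these instances.

**Theorem 4.10 (Iteration complexity).** (Proof in Appendices A.6 and B.) There are constants $c,C$ with the following property. Let $\varepsilon\le\min\{1/m,c\}$ and $\Lambda=\Lambda_\ell(m,1/\varepsilon)$. Set $L=1$ if $\ell\le3$ and $L=\ln(1/\varepsilon)$ otherwise.

- (a) If $K\ge C\Lambda/\varepsilon^4$, then $\mathcal E_\ell^\star(m,K)\le\varepsilon^2$.
- (b) If $K\le c\Lambda/(\varepsilon^4L^2)$, then $\mathcal E_\ell^\star(m,K)\ge c\varepsilon^2$. The hard instances have $\sigma=\tilde\rho=0$.

**Corollary 4.11 (Threshold and transient time).** (Proof in Appendix A.6.)

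- (a) If $\ell\in\{2,3\}$ and $K\ge Cm^4$, then $c/\sqrt K\le\mathcal E_\ell^\star(m,K)\le C/\sqrt K$.
- (b) If $\ell\ge4$ and $K\ge Cm^{3+4/p}$, then $\mathcal E_\ell^\star(m,K)\le C/\sqrt{mK}$.
- (c) If $\ell\ge4$ and $3<\tau<3+4/p$, there is $\chi>0$ such that $\mathcal E_\ell^\star(m,K)\ge m^\chi/\sqrt{mK}$ for $K=\lceil m^\tau\rceil$ and all large $m$.

**Discussion.** For $\ell=4$ the complexity is $\tilde\Theta(m^{-1}\varepsilon^{-4}+\varepsilon^{-7/2})$. Beyond about $\varepsilon^{-1/2}$ clients, adding more gives no further polynomial gain in this range.

The lower bound has two parts. We first build an $\ell$-wise independent schedule that hides a direction of large variance in each window. Its first iteration determines the whole schedule with constant probability. We then build losses that read the first iteration and send the model along a corresponding ray. Along that ray, the differences between local gradients line up with the hidden directions.

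## 5 Conclusion and Limitations

Four-wise independence is the threshold for linear speedup in non-convex `DSpodFL`, and higher orders reduce the transient time to $m^{3+4/\lfloor\ell/4\rfloor}$.

A factor $\ln^2(1/\varepsilon)$ remains between the bounds for $\ell\ge4$, and we have not optimized the dependence on $d$ or $\tilde\rho$. The lower bounds use high-dimensional losses and concern update (1) with a constant learning rate. They do not rule out faster methods that store past gradients. Finally, we relax independence for the computations while keeping the standard mixing condition for the links.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Lemma 4.5

Let $e_k=(\mathbb E\|\mathbf\Theta^{(k)}-\mathbf1\bar\theta^{(k)}\|_F^2/m)^{1/2}$. Minkowski's inequality gives $e_{k+1}\le\sqrt{\tilde\rho}\,e_k+\alpha(\delta+\sigma)$. Since $e_0=0$, we have $e_k\le2\alpha(\delta+\sigma)/(1-\tilde\rho)$.

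The three parts of $R_{b,t}$ have $L^2$ norms at most

$$\alpha B(d-d_{\min})\delta,\qquad\alpha\beta B\sup_ke_k,\qquad\alpha\sigma\sqrt{B/m}.$$

The last bound uses the orthogonality in Assumption 4.2. Now substitute $\alpha\beta B\le1/4$. ∎

### A.2 Proof of Lemma 4.6

Write $\mathbf g=\nabla F(x_b)$, $U_b=\|Y_b\|_B+\|R_b\|_B$ and $a_b^2=\frac1B\sum_{t<B}\|D_{b,t}\|^2$. Smoothness gives $\|\Gamma_{b,t}\|\le\alpha\beta Ba_b\le a_b/4$. By (3) and Minkowski's inequality,

$$a_b\le\tfrac43\big(\eta\|\mathbf g\|+U_b\big).$$

Applying (3) at $t=B$, we obtain $D_{b,B}=-\eta(\mathbf g+\mathbf e)$ with $\|\mathbf e\|\le\frac13\|\mathbf g\|+\frac4{3\eta}U_b$. In particular, $V_b$ is at most an absolute constant times $\eta^2\|\mathbf g\|^2+U_b^2$. Since $\eta\beta\le1$,

$$F(x_{b+1})-F(x_b)\le-\frac\eta2\|\mathbf g\|^2+\frac\eta2\|\mathbf e\|^2\le-\frac{7\eta}{18}\|\mathbf g\|^2+\frac{16}{9\eta}U_b^2 .$$

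Summing over $b$ proves the lemma. ∎

### A.3 Proof of Lemma 4.7

We may assume $\kappa>0$. By the definition of $\lambda_{\mathcal W}$, every matrix $\mathbf G$ satisfies

$$\sum_{b\in\mathcal W}\Big\|\frac\alpha m\mathbf G^\top S_b\Big\|_B^2\le\frac\kappa2\cdot\frac{\|\mathbf G\|_F^2}m.\tag{5}$$

Split $\mathcal W$ into runs of $N'=1+\lfloor\gamma/(\kappa\beta^2)\rfloor$ blocks, the last possibly shorter. There are at most $1+N\kappa\beta^2/\gamma$ runs.

On a run $\{b_0,\dots,b_1\}$, write $\mathbf G_b=\mathbf G_{b_0}+\sum_{b_0\le j<b}(\mathbf G_{j+1}-\mathbf G_j)$. We have $\|\mathbf G_{b_0}\|_F\le\delta\sqrt m$ and $\|\mathbf G_{j+1}-\mathbf G_j\|_F\le\beta\sqrt m\,\|x_{j+1}-x_j\|$. Apply (5) to each of these matrices and use Minkowski's inequality:

$$\sum_{b=b_0}^{b_1}\|Y_b\|_B^2\le\frac\kappa2\Big(\delta+\beta\sum_{j=b_0}^{b_1-1}\|x_{j+1}-x_j\|\Big)^2\le\kappa\delta^2+\kappa\beta^2(N'-1)\sum_{j=b_0}^{b_1-1}\|x_{j+1}-x_j\|^2 .$$

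Since $\kappa\beta^2(N'-1)\le\gamma$, summing over the runs finishes the proof. ∎

### A.4 Proof of Proposition 4.8

Fix $t\le B$, and let $\mathbf Z$ be the $m\times N$ matrix with columns $S_{b,t}/\sqrt B$. The matrix (4) is a nonnegative combination, of total weight two, of such matrices $\mathbf Z\mathbf Z^\top/N$. It suffices to bound one of them.

Let $\mathbf A=(\mathbf Z\mathbf Z^\top-\mathbb E\mathbf Z\mathbf Z^\top)/N$, and let $\mu_+$ be the positive part of its largest eigenvalue. The matrix $\mathbb E\mathbf Z\mathbf Z^\top/N$ is diagonal with entries in $[0,1]$. Hence $\mathbf A\succeq-\mathbf I$ and $\|\mathbf Z\mathbf Z^\top/N\|\le1+\mu_+$. Since $q-2p\in\{0,1\}$,

$$\mu_+^q\le\operatorname{tr}\big[(\mathbf I+\mathbf A)^{q-2p}\mathbf A^{2p}\big].$$

The right side is a polynomial of degree at most $2q\le\ell$ in the indicators. Its expectation is therefore the same as under full independence.

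Under full independence, the entries of $\mathbf Z$ are independent, centered and sub-Gaussian with an absolute constant. For a unit vector $x$, the quantity $x^\top\mathbf Ax$ is then an average of $N$ independent centered sub-exponential variables. Bernstein's inequality and a $\frac14$-net of size $9^m$ give the standard bound (Vershynin, 2018, Section 4.6)

$$\Pr\left\{\|\mathbf A\|>C\Big(\sqrt{\tfrac{m+u}N}+\tfrac{m+u}N\Big)\right\}\le2e^{-u}.\tag{6}$$

For $N\ge m$, the expected trace is thus at most $Cm(m/N)^p$. So $\mathbb E\mu_+^q\le Cm^{p+1}/N^p$ under $\ell$-wise independence. The claim follows because $q\ge2$. ∎

### A.5 Proof of Theorem 4.9

Let $M$ be the least multiple of $N$ with $MB\ge K$. Then $MB\le2K$. Smoothness and $\beta\le1/\eta$ give

$$\frac1B\sum_{t<B}\|\nabla F(\bar\theta^{(bB+t)})\|^2\le\frac{2V_b}{\eta^2},\qquad\text{so}\qquad\mathcal E_K\le\frac{2B}{K\eta^2}\sum_{b<M}\mathbb EV_b.\tag{7}$$

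Apply Lemma 4.7 to each window with $\gamma=1/(2C_0)$, and absorb the movement terms into the left side of Lemma 4.6. Proposition 4.8 gives $(\mathbb E\kappa^2)^{1/2}\le C\alpha N\Lambda/\beta$. Together with Lemma 4.5, this yields

$$\sum_{b<M}\mathbb EV_b\le C\eta\Delta+\frac{CM}{\beta^2}\Big[\alpha\beta\delta^2\Lambda+(\alpha\beta\delta N\Lambda)^2+\mathcal R\Big].$$

Insert this into (7) and use $\eta=\alpha dB\ge d/(8\beta)$.

For $\ell\le3$, take $M=\lceil K/B\rceil$. In place of Lemma 4.7, use Cauchy–Schwarz and pairwise independence:

$$\mathbb E\|Y_b\|_B^2\le\frac{\alpha^2\delta^2}m\,\mathbb E\|S_b\|_B^2\le\alpha^2\delta^2B.\qquad∎$$

### A.6 Proof of Theorem 4.10(a) and Corollary 4.11

For Theorem 4.10(a), take $N=\lceil1/\varepsilon\rceil$ and $\alpha=c'\varepsilon^2/\Lambda$ with $c'$ small. Then $\alpha\le c'm\varepsilon^2\le c'\varepsilon$. If $K\ge C\Lambda/\varepsilon^4$ with $C$ large, then $N\le\alpha K$, and each term in Theorem 4.9 is a small multiple of $\varepsilon^2$.

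For Corollary 4.11(a), apply the two parts of Theorem 4.10 with $\varepsilon^4$ equal to suitable constant multiples of $1/K$. For (b), take $\varepsilon^4$ equal to a large constant times $1/(mK)$. The assumption on $K$ gives $m^{p+1}\varepsilon^p\le1$, so $\Lambda\le2/m$.

For (c), take $\varepsilon=m^\chi(mK)^{-1/4}$. For small $\chi$ we have $\varepsilon\le1/m$, and

$$\frac{\Lambda}{K\varepsilon^4}=m^{-4\chi}\,m\Lambda\ge c\,m^{-4\chi+p(3+4/p-\tau)/(4q)}.$$

The exponent is positive for small $\chi$. So Theorem 4.10(b) applies for large $m$ and gives $\mathcal E_\ell^\star\ge cm^{2\chi}/\sqrt{mK}$. ∎

## Appendix B: Proof of the Lower Bound

### B.1 Setup and Two Easy Cases

Use the complete graph with $r_{ij}=1/m$, all links always active, exact gradients and initial point $0$. Then

$$\theta_i^{(k+1)}=\bar\theta^{(k)}-\alpha v_i^{(k)}\nabla F_i(\theta_i^{(k)}).\tag{8}$$

It suffices to treat $\alpha\le1/15$ and to construct losses with $\beta,\delta,\Delta\le C_1$ for an absolute constant $C_1\ge15$. Dividing the losses by $C_1$ and multiplying $\alpha$ by $C_1$ preserves the iterates and covers every learning rate in $(0,1]$.

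Set $c_0=10^{-7}$. Choose $A$ large and then $c_*$ small, both depending only on $\ell$. Assume $\varepsilon\le\min\{1/m,c_*\}$ and $K\le c_*\Lambda/(\varepsilon^4L^2)$. In particular, $K\le\varepsilon^{-4}$. Put

$$w_i^{(k)}=2v_i^{(k)}-1,\qquad T=\alpha K,\qquad g=\min\{1,T^{-1/2}\}.$$

Define two functions that vanish at zero by

$$\Phi'(t)=\min\{g,(3gT+g-t)_+\},\qquad\Psi'(z)=\max\{-2,\min\{z,2\}\}.$$

Then $\Phi\le4$, and $\Phi'=g$ on $(-\infty,3gT]$.

**Lemma B.1 (Confinement).** Suppose a coordinate $z$ satisfies $|\partial_zF_i-\Psi'(z)|\le1$ for all $i$. Then $|z_i^{(k)}-\bar z^{(k)}|\le6\alpha$ and $|z_i^{(k)}|\le2$ for all $i,k$.

*Proof.* By (8), both $z_i^{(k+1)}$ and $\bar z^{(k+1)}$ lie within $3\alpha$ of $\bar z^{(k)}$. If $\bar z^{(k)}>1+6\alpha$, all local derivatives are positive, so the mean does not increase. The negative side is symmetric. Hence $|\bar z^{(k)}|\le1+9\alpha$ and $|z_i^{(k)}|\le1+15\alpha\le2$. ∎

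**Case 1: $T\le A/\varepsilon^2$.** Take $F_i=-\Phi$. All iterates lie in $[0,gT]$, so $\mathcal E_K=g^2\ge\varepsilon^2/A$.

**Case 2: $T>A/\varepsilon^2$ and $\alpha\ge c_0m\varepsilon^2$.** Use independent indicators and $F_i(z)=\Psi(z)+s_iz$. Here the $s_i\in\{0,\pm1\}$ sum to zero, and at most one of them is zero. By Lemma B.1, $\Psi'(z)=z$ at all iterates. Thus

$$\mathbb E[\bar z^{(k+1)}\mid\text{past}]=(1-\alpha/2)\bar z^{(k)},\qquad\mathbb E\bar z^{(k)}=0,\qquad|\mathbb Ez_i^{(k)}|\le3\alpha/2\le1/2 .$$

For $j<k$ it follows that

$$\mathbb E\big[\bar z^{(k)}w_i^{(j)}\big]=-\frac\alpha{2m}(1-\alpha/2)^{k-j-1}\big(s_i+\mathbb Ez_i^{(j)}\big).$$

The $w_i^{(j)}$ are orthonormal, so Bessel's inequality gives $\mathbb E(\bar z^{(k)})^2\ge c\alpha/m$ for $k\ge1/\alpha$. Hence $\mathcal E_K\ge c\varepsilon^2$.

**Case 3: $T>A/\varepsilon^2$ and $\alpha<c_0m\varepsilon^2$.** This case occupies the rest of Appendix B. The bound on $K$ gives

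$$\frac{m\Lambda}{T\varepsilon^2}\ge\frac{m\varepsilon^2L^2}{c_*\alpha}\ge\frac{L^2}{c_*}.\tag{9}$$

Since $\Lambda\le2$, we get $m\ge L^2/c_*$. Also $\alpha\le c_0\varepsilon$.

### B.2 Admissible Schedules

Redefine $B=\lceil1/\alpha\rceil$, and put

$$J=\lceil1/\varepsilon\rceil,\qquad N=\lfloor K/(5JB)\rfloor,\qquad W=\alpha gNB/2 .$$

Split the first $5JNB\ge K/2$ iterations into $J$ *epochs*. Each epoch has five *phases*, and each phase has $N$ blocks of length $B$. We have

$$T\varepsilon/40\le N\le T\varepsilon/5,\qquad\varepsilon\sqrt T/80\le W\le\varepsilon\sqrt T/5.\tag{10}$$

By the choice of $A$, the quantities $W$, $N/m$ and $N/J$ exceed any prescribed constant.

Let $\omega_j=\min\{j,B-1-j\}/B$ for $0\le j<B$, and define

$$Q_b(s)=\frac\alpha m\sum_{j<B}\omega_j\sum_is_iw_i^{(bB+j)}.$$

An epoch is *rich* if it has a *witness*: a vector $s\in[-1,1]^m$ with $\sum_is_i=0$ such that the average of $|Q_b(s)|$ over the middle phase is at least $\varepsilon$. A schedule is *admissible* if:

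1. some client has $v_i^{(0)}=v_i^{(1)}=1$, and some client has $v_i^{(1)}=0$ and $v_i^{(2)}=1$;
2. in every phase, the fraction of indicators equal to one lies in $[0.49,0.51]$;
3. at least half of the epochs are rich.

**Proposition B.2 (Hard losses).** Let $\mathcal V$ be a set of admissible schedules with distinct first columns $v^{(0)}$. There are losses with $\beta,\delta,\Delta\le C_1$ such that every schedule in $\mathcal V$ gives

$$\frac1K\sum_{k<K}\|\nabla F(\bar\theta^{(k)})\|^2\ge c_0^2\varepsilon^2.$$

**Proposition B.3 (Hard schedules).** For $\ell\ge4$, some $\ell$-wise independent law with means $1/2$ assigns probability at least $1/4$ to such a set $\mathcal V$.

Together, these propositions prove Theorem 4.10(b) for $\ell\ge4$. Appendix B.6 treats $\ell\le3$.

### B.3 Proof of Proposition B.2

**Step 1: The losses.** Let $\mathcal A\subset\{0,1\}^m\setminus\{0\}$ be the set of first columns, and let $h=\alpha g/m$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi=1$ on $[0,1]$, $\phi=0$ on $[3/2,\infty)$ and $|\phi'|\le3$. For $(u,y,z)\in\mathbb R^m\times\mathbb R^{\mathcal A}\times\mathbb R$, set

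$$\begin{aligned}F_i(u,y,z)={}&-\Phi(u_i)-h^2\sum_{a\in\mathcal A}\phi\Big(\frac{4\|u-ha\|}h\Big)\sin y_a-\Pi(\|y\|)\\&+\Psi(z)+\sin z\sum_{(o,s)}s_i\,\phi\Big(\frac{\|y-o\|}W\Big),\end{aligned}\tag{11}$$

where $\Pi(0)=0$ and $\Pi'(t)=\min\{t,\Phi'(t)\}$.

The last sum runs over *cells*, which are chosen in Step 3. A cell is a ball of radius $1.5W$ together with a witness $s$. Its center $o$ lies on a ray $\mathbb R_+e_a$ and has norm at least $2.5W$. A cell therefore meets no other ray. Cells on different rays are disjoint because $2.5\sqrt2>3$, and cells on the same ray will be disjoint by construction.

Within each sum in (11), the terms have disjoint supports, and their values and first two derivatives are bounded by absolute constants. The radial term is bounded and $1$-smooth. Hence $\beta,\delta,\Delta\le C_1$. Lemma B.1 applies, and since witnesses sum to zero,

$$\partial_zF(\bar\theta^{(k)})=\bar z^{(k)}.\tag{12}$$

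**Step 2: Reading the first column.** Fix a schedule in $\mathcal V$ with first column $a$. The second term of (11) has zero $u$-gradient on the lattice $h\mathbb Z^m$. By induction, the $u$-part of client $i$'s model at iteration $k\ge1$ is

$$h\Big(\sum_{j<k-1}v^{(j)}+m\,v_i^{(k-1)}e_i\Big),$$

and its entries never exceed $gT$. By condition 1, this point lies in $h\mathcal A$ exactly when $k=2$ and $v_i^{(1)}=0$, and it then equals $ha$. So the second term of (11) acts only at iteration 2, when it pushes at least one client in the direction $e_a$.

From then on, the $y$-part of client $i$ is $t_i^{(k)}e_a$ with $t_i^{(k)}\ge0$. We have $\bar t^{(3)}\ge\alpha h^2/m\ge K^{-4}m^{-3}\ge\varepsilon^{19}$, and for $k\ge3$,

$$t_i^{(k+1)}=\bar t^{(k)}+\alpha v_i^{(k)}\big(\Pi'(t_i^{(k)})+\nu_i^{(k)}\big),\qquad|\nu_i^{(k)}|\le3|z_i^{(k)}|/W.\tag{13}$$

The term $\nu_i^{(k)}$ vanishes outside the cells. Both $|t_i^{(k)}-\bar t^{(k)}|$ and $|\bar t^{(k+1)}-\bar t^{(k)}|$ are at most $1$, and $1\le W/100$. Since the mean cannot decrease when no client is in a cell, we obtain:

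> **(M)** Once $\bar t$ reaches a level at distance at least $W/2$ from every cell, it never falls below that level.

**Step 3: Placing the cells.** Process the epochs of this schedule in order. Let $\tau_e$ be the value of $\bar t$ at the start of epoch $e$, computed with the cells placed so far. Suppose that epoch $e$ is rich, that $\tau_e\ge W$, and that all earlier cells on the ray end before $\tau_e-W/2$. Then add a cell with center $(\tau_e+2.5W)e_a$ and a witness for this epoch. Otherwise add nothing.

The new cell covers $[\tau_e+W,\tau_e+4W]$. Before it was added, the mean had not reached $\tau_e+W/2$, by (M). No earlier query lies in the new cell, so the past trajectory is unchanged.

By (M) again, the mean never returns below $\tau_e$ after a cell is placed. Thus, for every $e$, all cells placed up to and including epoch $e$ end by $\tau_e+4W$.

We perform this construction separately for each schedule in $\mathcal V$. The constructions use different rays and do not interact.

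**Step 4: Leaving the origin.** No cell is met before the first epoch with $\tau_e\ge W$. Until then, $t_i^{(k+1)}\ge\bar t^{(k)}$. By condition 2, a phase that starts at $k_0\ge3$ increases the mean by at least

$$\alpha(0.49NB-1)\min\{\bar t^{(k_0)},g\}\ge\min\{\bar t^{(k_0)},W/2\}.$$

The mean therefore reaches $W$ within $O(\ln(1/\varepsilon))\le J/10$ epochs. By (M), it stays at or above $W$.

**Step 5: Keeping pace with the schedule.** Suppose, for a contradiction, that $\frac1K\sum_k|\bar z^{(k)}|\le c_0\varepsilon$. Let $Z_e$ be the average of $|z_i^{(k)}|$ over all clients and all iterations of epoch $e$. Lemma B.1 and $\alpha\le c_0\varepsilon$ give $\frac1J\sum_eZ_e\le14c_0\varepsilon$. Call an epoch *calm* if $Z_e\le140c_0\varepsilon$. At most $J/10$ epochs are not calm.

By (10) and (13), the terms $\nu$ move the mean during epoch $e$ by at most

$$15\alpha NBZ_e/W=30Z_e\sqrt T\le2400\,WZ_e/\varepsilon .$$

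This is at most $W/10$ in a calm epoch, and its sum over all epochs is at most $JW/10\le gT$. So all $t_i^{(k)}$ stay below $3gT$ during the epochs. After Step 4 we therefore have $\Pi'(t_i^{(k)})=g$. Apart from the terms $\nu$, each phase then advances the mean by an amount in $[0.98W,1.02W]$.

Since half of the epochs are rich, there is a rich epoch $e$ such that $e-1$ and $e$ are both calm and $\tau_{e-1}\ge W$. Then $\tau_e\ge\tau_{e-1}+4.8W$, so epoch $e$ received a cell. During its middle phase,

$$\bar t-\tau_e\in[1.86W,\,3.16W].$$

Every client is then within $W$ of the cell's center, where $\phi=1$.

**Step 6: Forcing a large gradient.** During that phase, $\partial_zF_i=z+s_i\cos z$. Write $\hat z^{(k)}=\frac1m\sum_i|z_i^{(k)}|$. Since $\sum_is_i=0$ and $|1-\cos z|\le|z|$,

$$\Big|\bar z^{(k+1)}-\bar z^{(k)}+\frac\alpha{2m}\sum_is_iw_i^{(k)}\Big|\le2\alpha\hat z^{(k)}.$$

Multiply by $\omega_j$ and sum by parts over a block. The weights vanish at both ends, change by at most $1/B$ per step, and are at most $1/2$. Hence

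$$\tfrac12|Q_b(s)|\le\frac3B\sum_{j<B}\hat z^{(bB+j)}.$$

Averaging over the middle phase gives $\varepsilon/2\le15Z_e\le2100c_0\varepsilon$, which is false. So $\frac1K\sum_k|\bar z^{(k)}|>c_0\varepsilon$, and (12) with Jensen's inequality finishes the proof. ∎

### B.4 A Spiked Matrix with Gaussian Moments

**Lemma B.4.** There are constants $c_q,m_0>0$ with the following property. Let $m\ge m_0$ and $N\ge m_0m$, and let $\vartheta$ be an integer with $1\le\vartheta\le c_q(m^{p+1}/N^p)^{1/q}$. Then there is a random $m\times N$ matrix $\mathbf X=\mathbf U\mathbf\Sigma\mathbf V^\top$ with independent factors, where $\mathbf U$ is Haar orthogonal, $\mathbf V$ is a uniform orthonormal $m$-frame and $\mathbf\Sigma$ is diagonal, such that:

- (a) polynomials of degree at most $2q+1$ have the same expectation under $\mathbf X$ as under a standard Gaussian matrix;
- (b) $\Sigma_{11}^2\ge\vartheta N$ with probability at least $0.999$;
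- (c) $\Pr\{|X_{ib}|>2u\}\le6e^{-u/2}$ for all $u\ge1$.

*Proof.* Write a standard Gaussian matrix as $\mathbf U\mathbf\Sigma_0\mathbf V^\top$ with independent factors as above. Let its squared singular values be $N(1+\mu_j)$, and put $\rho=\sqrt{m/N}$.

Averaging a polynomial of degree at most $2q+1$ over $\mathbf U,\mathbf V$ gives a polynomial in the singular values that is symmetric and even in each. It is therefore a function of the power sums $\sum_j\mu_j^n$ with $n\le q$. To obtain (a), it suffices to change the $\mu_j$ while preserving these sums.

Bai and Yin (1988) prove that if $m\to\infty$ and $m/N\to0$, the empirical law of the $\mu_j/\rho$ converges almost surely to the semicircle law on $[-2,2]$. Fix disjoint closed intervals $I_1,\dots,I_q\subset(0,1)$ of positive length. By their theorem and (6), the following event $\Omega_0$ has probability at least $0.999$ when $m_0$ is large: all $|\mu_j|\le1$, and each of $[-1,0],I_1,\dots,I_q$ contains at least $c'm$ of the values $\mu_j/\rho$. Here $c'>0$ depends only on $q$. Outside $\Omega_0$ we change nothing.

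On $\Omega_0$, replace one value $\mu_j\in[-\rho,0]$ by $\vartheta$, and list it first. If $q$ is odd, also replace $\vartheta^q$ further values in $[-\rho,0]$ by $-1$. There are enough such values, since $\vartheta^q\le c_q^qm\rho^{2p}$.

For $n\le2p$, the $n$-th power sum changes by at most $4\vartheta^q\le4c_q^qm\rho^n$. If $q$ is odd, the new values cancel in the $q$-th power sum, which therefore changes by at most $2\vartheta^q\rho^q\le2c_q^qm\rho^q$. So each power sum of the normalized values $\mu_j/\rho$ changes by at most $4c_q^qm$.

Form $\lfloor c'm\rfloor$ disjoint tuples, each with one normalized value from every $I_n$, and divide the required correction equally among them. The map from a tuple to its first $q$ power sums has an invertible, Vandermonde-type Jacobian on the compact set $I_1\times\dots\times I_q$. By the inverse function theorem and compactness, for small $c_q$ every tuple can absorb its share while moving each entry by at most one. This proves (a) and (b). All final values other than $\vartheta$ lie in $[-1,1]$.

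For (c), recall that a coordinate of a uniform unit vector in $\mathbb R^n$ has square above $u/n$ with probability at most $2e^{-u/2}$. On $\Omega_0$, row $i$ of $\mathbf X$ has squared norm at most $N(2+\vartheta U_{i1}^2)$ and a uniform direction. Since $\vartheta\le m$, we have $X_{ib}^2\le u(2+u)\le4u^2$ there, except with probability $4e^{-u/2}$. Outside $\Omega_0$, use the Gaussian tail bound. ∎

### B.5 Proof of Proposition B.3

**Step 1: An almost independent schedule.** Apply Lemma B.4 with $\vartheta=\lfloor c_q(m^{p+1}/N^p)^{1/q}\rfloor$. By (10), $(m^{p+1}/N^p)^{1/q}\ge(m\Lambda-1)/(T\varepsilon^2)$. So (9) gives

$$\vartheta\ge\frac{c\,m\varepsilon^2L^2}{c_*\alpha}.\tag{14}$$

Outside the middle phases, use independent fair signs. For each middle phase, draw an independent copy of $\mathbf X$. Let $L_0=C_2L$ with $C_2$ large. If all $|X_{ib}|\le L_0$, draw conditionally independent signs $H_{ib}$ with means $X_{ib}/L_0$. Otherwise draw fair signs.

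For each pair $(i,b)$, draw an independent uniform $\psi_{ib}\in\{\pm1\}^B$, and negate it if $\langle\omega,\psi_{ib}\rangle<0$. Client $i$ uses the signs $H_{ib}\psi_{ib}$ in block $b$.

For a nonempty set $I$ of at most $\ell$ positions, let $w_I$ be the product of their signs. There are at most $\mathcal N=(mK)^\ell$ such sets. If $I$ has a position outside the middle phases, or meets some pair $(i,b)$ in a nonempty even set, then $\mathbb Ew_I=0$.

In the remaining case, $|\mathbb Ew_I|$ is bounded by the absolute mean of a nonempty product of distinct $H_{ib}$ from one phase. The corresponding product of the $X_{ib}$ has mean zero by Lemma B.4(a), since $\ell\le2q+1$. Only truncation contributes. By Lemma B.4(c) and Hölder's inequality,

$$|\mathbb Ew_I|\le C\big(6mNe^{-L_0/4}\big)^{1/2}\le\mathcal N^{-2}.\tag{15}$$

**Step 2: Admissibility.** Condition 1 fails with probability at most $2(3/4)^m$. By (15), Chebyshev's inequality and a union bound over the $5J\le N$ phases, condition 2 fails with probability $O(1/(mB))$.

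For condition 3, fix an epoch. Set $s_{2j-1}=-s_{2j}=\operatorname{sign}(U_{2j-1,1}-U_{2j,1})$, with $s_m=0$ if $m$ is odd. Represent uniform unit vectors as normalized Gaussian vectors. The law of large numbers shows that, with probability tending to one as $m,N\to\infty$,

$$\sum_is_iU_{i1}\ge\tfrac12\sqrt m,\qquad\|\mathbf X^\top s\|_1\ge\tfrac12\sqrt N\,\|\mathbf X^\top s\|_2 .$$

With probability at least $0.995$, there is thus no truncation and $\|\mathbf X^\top s\|_1\ge N\sqrt{\vartheta m}/4$. Condition on such a value of $(\mathbf U,\mathbf\Sigma,\mathbf V)$.

Khintchine's inequality gives $\mathbb E\langle\omega,\psi_{ib}\rangle\ge c\sqrt B$. Hence $\frac1N\sum_b\operatorname{sign}((\mathbf X^\top s)_b)\,Q_b(s)$ has mean at least

$$\frac c{L_0}\sqrt{\frac{\alpha\vartheta}m}\ge2\varepsilon,$$

by (14) and the choice of $c_*$. Its variance is at most $\alpha^2B/(mN)\le2c_0\varepsilon^2$. By Chebyshev's inequality, each epoch is rich with probability at least $0.99$. By Markov's inequality, condition 3 holds with probability at least $0.98$. The schedule is therefore admissible with probability at least $0.95$.

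**Step 3: Small support.** Draw $M=\mathcal N^4$ independent schedules from this law. Let $\hat P$ be their empirical law and $\hat b_I=\mathbb E_{\hat P}w_I$. By (15),

$$\mathbb E\sum_I|\hat b_I|\le\mathcal N\big(\mathcal N^{-2}+M^{-1/2}\big)=2/\mathcal N .$$

Two first columns coincide with probability at most $M^22^{-m}$. This is small because $\ln M=O(L)$ and $m\ge L^2/c_*$. At least half of the schedules are admissible with probability at least $0.9$.

We can thus fix a sample with distinct first columns, with $\sum_I|\hat b_I|\le1$, and with at least half of its members admissible. Let $\mathcal V$ consist of those members.

**Step 4: Exact independence.** We apply the correction of Alon et al. (2003). For $\hat b_I\ne0$, let $P_I$ be uniform on the schedules with $w_I=-\operatorname{sign}\hat b_I$. Under $P_I$, every other nonempty product has mean zero. Under

$$P=\frac{\hat P+\sum_I|\hat b_I|P_I}{1+\sum_I|\hat b_I|},\tag{16}$$

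every nonempty product of at most $\ell$ signs therefore has mean zero. So $P$ is exactly $\ell$-wise independent with fair marginals, and $P(\mathcal V)\ge1/4$. ∎

### B.6 The Cases $\ell=2$ and $\ell=3$

Use the schedule (2). In Case 3 we have $m\ge1/c_*$ and $\alpha=T/K\ge\varepsilon^2/c_*$.

Let $\mathcal A$ contain all $a\in\{0,1\}^m$ whose mean $\bar a$ lies in $[1/4,3/4]$. Use the losses (11), now with $W=100$ and

$$\Pi'(t)=\min\{t,1,(2.5W-t)_+\}.$$

Place one cell on each ray, with center $2.5We_a$ and vector $s=a-\bar a\mathbf1$.

With probability at least $0.24$, we have $a=v^{(0)}\in\mathcal A$ and $\mathsf t_0=\mathsf t_1=-\mathsf t_2$, which implies condition 1. Condition 2 fails with probability $O(1/(mB))$ by pairwise independence. Moreover,

$$|Q_b(s)|=2\alpha\bar a(1-\bar a)\Big|\sum_j\omega_j\mathsf t_{bB+j}\Big|.$$

Given the first three columns, these variables are i.i.d. over the blocks of the middle phases. By Khintchine's inequality, their mean is at least $c\sqrt\alpha\ge2\varepsilon$, and their standard deviation is at most a constant times their mean. Since $N$ is large, each epoch is rich with witness $s$ with conditional probability at least $0.99$. So with probability at least $1/5$, the schedule is admissible with this one witness.

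On that event, Step 2 of Appendix B.3 sends the model along the ray of $a$. On the entering slope $[W,1.5W]$ of the cell, $\Pi'=1$ and $|\nu_i^{(k)}|\le6/W<1/2$. Every move in (13) is therefore forward, with $\Pi'+\nu_i^{(k)}\ge\frac12\min\{t_i^{(k)},1\}$ as long as $t_i^{(k)}\le2.5W-1$. Motion stops one iteration after the mean reaches $2.5W$.

As in Step 4 of Appendix B.3, after $O(\ln(1/\varepsilon))$ phases all clients remain in the region where $\phi=1$. If $\frac1K\sum_k|\bar z^{(k)}|\le c_0\varepsilon$, some later epoch is both calm and rich with witness $s$, and Step 6 gives a contradiction. Hence $\mathcal E_K\ge c_0^2\varepsilon^2/5$. This completes the proof of Theorem 4.10(b). ∎

## Appendix C: Remark on the Gradient Assumption

Apply (16) with $\hat P$ a point mass. It shows that any prescribed schedule has probability at least $1/(1+(mK)^\ell)$ under some $\ell$-wise independent law with fair marginals.

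Now take $m=2$, $F_1(\theta)=-\theta^2/2$, $F_2(\theta)=3\theta^2/2$ and $\theta^{(0)}=1$. Then $F(\theta)=\theta^2/2$ and $|F_i'|\le3|F'|$. If only client 1 ever computes, (8) gives $\bar\theta^{(k)}\ge(1+\alpha/2)^k$. Consequently, some $\ell$-wise independent schedule has

$$\mathcal E_K\ge\frac{(1+\alpha/2)^{2(K-1)}}{K\big(1+(2K)^\ell\big)}.$$

For $\alpha\asymp K^{-1/2}$, this diverges for every fixed $\ell$. Theorem 4.9 therefore cannot extend, as a bound in expectation, to the condition $\|\nabla F_i\|\le\delta+\zeta\|\nabla F\|$ with arbitrary $\zeta$.
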